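\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf Robust Regression without Restrictions on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

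A standard way of protecting a regression procedure against large errors is to replace the squared loss by one that grows more slowly. One observes $Y_i=\inr{x_i,\beta}+\xi_i$ for $1\le i\le n$. The {\it design} $x_1,\dots,x_n$ is deterministic and spans $\R^p$, the vector $\beta$ is unknown, and the $\xi_i$ are independent copies of a random variable $\xi$. The estimator is the empirical risk minimizer
$$
\hat\beta={\rm argmin}_{b\in\R^p}\sum_{i=1}^n\rho\bigl(Y_i-\inr{x_i,b}\bigr).
$$
We consider symmetric errors, and we take the loss to be strictly convex so that $\hat\beta$ is unique.

\begin{Definition}\label{def:loss}
A loss is an even, twice continuously differentiable function $\rho$ with $\rho(0)=0$, whose derivative $\psi=\rho'$ satisfies $0<\psi'\le L$ for some $L\ge2$. A noise is a symmetric random variable $\xi$ for which $\sigma^2=\E\psi^2(\xi)$ is positive and finite. We put $\lambda=\E\psi'(\xi)$.
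\end{Definition}

A coefficient, a prediction at a given point and a difference of two effects are all linear functionals $\inr{a,\beta}$. Let $\Sigma=\sum_ix_ix_i^T$ and set
$$
Z_a=\frac{\inr{a,\hat\beta-\beta}}{(a^T\Sigma^{-1}a)^{1/2}},\qquad h=\max_{i\le n}x_i^T\Sigma^{-1}x_i .
$$
The number $x_i^T\Sigma^{-1}x_i$ is the {\it leverage} of the $i$-th observation, and we call $h$ the leverage of the design.

\begin{Definition}\label{def:free}
The pair $(\rho,\xi)$ is dimension-free if $Z_a$ converges in distribution to $N(0,\sigma^2/\lambda^2)$ along every sequence of designs with $h\to0$ and every sequence of vectors $a\ne0$.
\end{Definition}

No relation between $h$ and the number of parameters is imposed here. Huber \cite{H73} showed that the squared loss is dimension-free for every noise of finite variance: in that case $Z_a$ is a weighted sum of the errors, and $h\to0$ yields Lindeberg's condition. For smooth, bounded $\psi$ his proof required $hp^2\to0$. He suggested that when the loss and the noise are both symmetric, $h\to0$ might be enough on its own \cite[Section 7.4]{H81}. This leads to the question studied here.

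\begin{Problem}\label{prob}
Which pairs $(\rho,\xi)$ are dimension-free? In particular, can a loss with a bounded influence function $\psi$ be dimension-free?
\end{Problem}

The literature on regression with many parameters is large, and a survey can be found in \cite[Appendix B]{LB}. Yohai and Maronna \cite{YM} relaxed Huber's condition to $hp^{3/2}\to0$. Portnoy \cite{P} allowed $(p\log n)^{3/2}/n\to0$ for sufficiently regular designs, and Mammen \cite{M89} treated general designs with $hn^{1/3}(\log n)^{2/3}\to0$. When $p$ is proportional to $n$ there are precise results for random designs; see, for example, \cite{EK,BSZ}. For fixed designs in that regime, Lei, Bickel and El Karoui \cite{LBE} proved normality of the coordinates using a second-order Poincar\'e inequality. They assume a strongly convex loss, errors that are smooth functions of gaussian variables, and several conditions on the design.

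Each of these results restricts the dimension or the geometry of the design, and the restriction is felt in simple situations.

\begin{Example}
Suppose that the scores of the vertices of a connected graph are estimated from noisy differences along its edges, with the score of one vertex fixed. If every edge is measured $m$ times, then $h\le1/m$. Least squares is therefore asymptotically normal once $m\to\infty$, whatever the graph. On a tree, where $h=1/m$, the conditions of \cite{H73,YM,M89} all require $m$ to exceed a power of the number of vertices.
\end{Example}

The difficulty is that when $p$ is arbitrarily large compared with $1/h$, every local configuration of the errors occurs somewhere, however unlikely it is. Some fitted values may then be very poor and, if $\psi$ is bounded, the Hessian of the empirical risk may be almost singular. Thus one cannot rely on uniform consistency, nor on a uniform lower bound on the curvature. What has to be decided is whether the bad parts of the sample can influence a functional that was chosen in advance.

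\subsection{Two thresholds}

The answer depends on the loss and on the noise, and there is a threshold for each. We say that $\xi$ satisfies a {\it Poincar\'e inequality} if it has a density and ${\rm Var}f(\xi)\le C\,\E f'(\xi)^2$ for some $C$ and all smooth $f$. Log-concave laws and finite mixtures of centred gaussians have this property.

\begin{Theorem}\label{thm:A}
Let $\psi$ be bounded.
\begin{description}
\item{1.} If $\xi$ satisfies a Poincar\'e inequality, and $\psi'(t)\ge e^{-Ct}$ for some $C$ and all large $t$, then $(\rho,\xi)$ is dimension-free.
\item{2.} If $(\rho,\xi)$ is dimension-free for some noise $\xi$, then $\sup_{s\ge t}\psi'(s)\ge e^{-Ct}$ for some $C$ and all large $t$.
\end{description}
\end{Theorem}

Suppose, for instance, that the errors are gaussian and that $\psi$ is bounded and concave on $\R_+$. Then Huber's suggestion is correct {\it if and only if the curvature of the loss decays at most exponentially}. It is correct for the pseudo-Huber loss, and also for the logistic loss, which lies exactly on the boundary. To our knowledge, this is the first limit theorem for a bounded $\psi$ that holds for all designs under the sole condition $h\to0$.

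The threshold for the noise is located at log-normal tails. Put $\Lambda(t)=\E\psi(t-\xi)$, and note that $\Lambda$ is never linear when $\psi$ is bounded.

\begin{Theorem}\label{thm:B}
\mbox{}
\begin{description}
\item{1.} If $\Lambda$ is not linear and $(\rho,\xi)$ is dimension-free, then for some $c>0$ and all large $t$, $Pr(|\xi|\ge t)\le\exp(-c\log^2t)$.
\item{2.} If $\psi'$ is Lipschitz and bounded away from zero, there is $C=C(\rho)$ such that $(\rho,\xi)$ is dimension-free whenever $Pr(|\xi|\ge t)\le\exp(-C\log^2t)$ for all large $t$.
\end{description}
\end{Theorem}

When either necessary condition is violated, there are designs with $h\to0$ for which $|Z_a|\to\infty$ in probability. In particular, under Student errors with more than two degrees of freedom, least squares is dimension-free, while no loss with a bounded $\psi$ even keeps $Z_a$ tight.

These theorems do not classify all pairs. For example, we do not know whether the pseudo-Huber loss is dimension-free for tails between the exponential and the log-normal. Also, the constants $c$ and $C$ in Theorem \ref{thm:B} are not claimed to match.

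\subsection{Some notation}

The letters $c,C,c_0,C_1,\dots$ denote positive constants. They may depend on $\rho$ and on the law of $\xi$, but never on $n$, $p$ or the design. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Products of vectors, and scalar functions applied to vectors, are understood coordinatewise. We write $\Xi=(\xi_i)_{i=1}^n$, and
$$
\theta(t)=\min\{t^2,|t|\},\qquad \Theta(d)=\sum_i\theta(d_i).
$$
If $V\subset\R^n$ is a subspace, $P_V$ is the orthogonal projection onto $V$ and $h(V)=\max_i|P_Ve_i|^2$. Clearly, $h(W)\le h(V)$ when $W\subset V$.

\subsection{The organization of the article}

Section \ref{sec:scheme} relates the error in one direction to a regression problem with one parameter fewer. Section \ref{sec:prelim} contains two probabilistic estimates, and Section \ref{sec:quad} bounds the average curvature in a fixed direction from below. The sufficient conditions are proved in Section \ref{sec:suff}. The necessary ones are proved in Section \ref{sec:nec}, which can be read independently. Section \ref{sec:examples} applies the results to some familiar losses.

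\section{The general scheme -- one direction at a time}\label{sec:scheme}

Given a subspace $W\subset\R^n$ and $y\in\R^n$, put
$$
M_W(y)=\min_{w\in W}\sum_i\rho(y_i-w_i).
$$
Let $v_W(y)$ be the minimizer and let $r_W(y)=y-v_W(y)$ be the residual. The minimizer is characterized by $P_W\psi(r_W(y))=0$. It is an odd function of $y$, and is continuously differentiable by the implicit function theorem. The function $M_W$ is even and convex, with gradient $\psi(r_W(y))$.

The law of $\hat\beta-\beta$ does not depend on $\beta$, so we take $\beta=0$. Let $X$ be the matrix whose rows are the $x_i$, and let $V$ be its column space. Then $h=h(V)$ and
$$
Z_a=\inr{z,v_V(\Xi)},
$$
where $z\in V$ is the unit vector in the direction of $X\Sigma^{-1}a$. Since $\max_i|z_i|\le\sqrt h$, the variable $\lambda^{-1}\inr{z,\psi(\Xi)}$ converges to $N(0,\sigma^2/\lambda^2)$ as $h\to0$. Hence, to prove that a pair is dimension-free it is enough to control
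\begin{equation}\label{eq:E}
\cE(y)=\inr{z,v_V(y)}-\lambda^{-1}\inr{z,\psi(y)}
\end{equation}
at $y=\Xi$.

We use the splitting of an excess loss into a multiplier component and a nonnegative quadratic component, together with the linear growth of the latter along rays; see Mendelson \cite[Sections 2 and 5.2]{Men}. Here the splitting is applied after minimizing over all directions but one. Let $q(r,t)=\rho(r+t)-\rho(r)-\psi(r)t$, and write $r=r_W(y)$. As $\psi(r)$ is orthogonal to $W$,
\begin{equation}\label{eq:split}
M_W(y+d)-M_W(y)=\inr{\psi(r),d}+\cQ_W(y,d),
\end{equation}
where
\begin{equation}\label{eq:Q}
\cQ_W(y,d)=\min_{w\in W}\sum_iq(r_i,d_i-w_i)\ge0 .
\end{equation}

\begin{Lemma}\label{lem:basic}
For all $y,d\in\R^n$ the following hold.
\begin{description}
\item{1.} $\cQ_W(y,sd)\ge s\cQ_W(y,d)$ for $s\ge1$.
\item{2.} $|\nabla M_W(y+d)-\nabla M_W(y)|^2\le2L\cQ_W(y,d)$.
\item{3.} If $|\psi|\le L$, then $\cQ_W(y,d)\le2L\Theta(d)$.
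\item{4.} Let $z\in V$ be a unit vector and $W=V\cap z^\perp$. If $\inr{z,v_V(y)}\ge s\ge0$, then $M_W(y-sz)\le M_W(y)$.
\end{description}
\end{Lemma}

\proof The function $\cQ_W(y,\cdot)$ is convex and vanishes at $0$, which gives (1). Taking $w=0$ in \eqref{eq:Q} gives (3), as well as $\cQ_W(y,d)\le L|d|^2/2$. If $g=\nabla M_W(y+d)-\nabla M_W(y)$, then for every $e\in\R^n$,
$$
0\le\cQ_W(y,d+e)=\cQ_W(y,d)+\inr{g,e}+\cQ_W(y+d,e)\le\cQ_W(y,d)+\inr{g,e}+\frac L2|e|^2,
$$
and $e=-g/L$ gives (2). Finally, the convex function $t\mapsto M_W(y-tz)$ attains its minimum at $\inr{z,v_V(y)}$, which gives (4).
\endproof

By symmetry, the multiplier component in \eqref{eq:split} has mean zero at $y=\Xi$. We will show that the probability of the event in (4) is controlled by the {\it mean} of the quadratic component. That mean involves only the residuals of the smaller model $W$, so the argument can be closed by induction on the dimension.

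\section{Preliminary estimates}\label{sec:prelim}

The following assumption is in force until the end of Section \ref{sec:bounded}. After increasing $L$, it is the hypothesis of the first part of Theorem \ref{thm:A}.

\begin{Assumption}\label{ass}
The noise satisfies a Poincar\'e inequality, and for every $t\in\R$, $|\psi(t)|\le L$ and $\psi'(t)\ge L^{-1}e^{-L|t|}$.
\end{Assumption}

We need three known consequences of the Poincar\'e inequality. The first two are classical \cite{Led}. The third is the transportation inequality of Bobkov, Gentil and Ledoux \cite{BGL}, which extends Talagrand's result for the exponential law \cite{Tal}. We state it in its tensorized form, applied to a conditional law.

\begin{Theorem}\label{thm:known}
If $\xi$ satisfies a Poincar\'e inequality, there are constants $c$ and $C$, independent of $n$, such that:
\begin{description}
\item{1.} $\E e^{c|\xi|}<\infty$.
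\item{2.} ${\rm Var}F(\Xi)\le C\,\E|\nabla F(\Xi)|^2$ for every $C^1$ function with $F(\Xi)\in L_2$.
\item{3.} If $A\subset\R^n$ is a Borel set with $Pr(\Xi\in A)>0$, then $\Xi$ can be coupled with a random vector $\Xi'$ taking values in $A$ so that
$$
\E\Theta(\Xi'-\Xi)\le C\log\frac1{Pr(\Xi\in A)}.
$$
\end{description}
\end{Theorem}

\subsection{A one-sided deviation estimate}

The first estimate holds for every subspace, regardless of its dimension or leverage.

\begin{Lemma}\label{lem:deviation}
There is a constant $c_1$ such that for every subspace $W$ and every $d\in\R^n$,
$$
Pr\bigl(M_W(\Xi+d)\le M_W(\Xi)\bigr)\le\exp\bigl(-c_1\E\cQ_W(\Xi,d)\bigr).
$$
\end{Lemma}

\proof Let $F(y)=M_W(y+d)-M_W(y)$ and $\mu=\E\cQ_W(\Xi,d)$. The function $F$ is bounded. Since $\psi\circ r_W$ is odd, \eqref{eq:split} gives $\E F(\Xi)=\mu$. For $y,e\in\R^n$,
\begin{align*}
F(y+e)-F(y)&=\inr{\nabla F(y),e}+\cQ_W(y+d,e)-\cQ_W(y,e)\\
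&\ge\inr{\nabla F(y),e}-2L\Theta(e).
\end{align*}
The coordinates of $\nabla F$ are bounded by $2L$. If $|g|\le2L$ then $|gt|\le g^2/(4L)+2L\theta(t)$, as one sees by treating $|t|\le1$ and $|t|>1$ separately. Also, $|\nabla F(y)|^2\le2L\cQ_W(y,d)$ by Lemma \ref{lem:basic}. Therefore
$$
F(y+e)\ge F(y)-\tfrac12\cQ_W(y,d)-4L\Theta(e).
$$
We may assume that $A=\{F\le0\}$ has positive probability. Take the coupling from Theorem \ref{thm:known}, substitute $y=\Xi$ and $e=\Xi'-\Xi$, and take expectations. This gives $0\ge\mu/2-4LC\log(1/Pr(\Xi\in A))$.
\endproof

\subsection{Avoiding the large errors}

If $P_Vf=z$, then $f$ and $z$ define the same functional on $V$. We will choose $f$ to be very small wherever the noise is large, since the loss has little curvature there. The vector is built by successive random corrections, as in Gross's golfing scheme \cite{Gro}. The corrections are coupled with the noise so that a large error can only be used at a late stage.

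For a random vector $w$ put $\|w\|_*=(\sum_i\|w_i\|_{L_4}^2)^{1/2}$. For $T>0$ with $Pr(|\xi|\le T)>0$, set
$$
\lambda_T=\E\psi'(\xi)\IND_{\{|\xi|\le T\}},\qquad\kappa_i=\lambda_T^{-1}\psi'(\xi_i)\IND_{\{|\xi_i|\le T\}} .
$$

\begin{Lemma}\label{lem:flow}
For each such $T$ there are $h_T,C_T>0$ with the following property. If $h=h(V)\le h_T$ and $z\in V$ is a unit vector, then on a suitable probability space there is a random vector $g$ with
$$
P_V(\kappa z+g)=z\qquad{\rm and}\qquad\sum_i\bigl\|g_ie^{L|\xi_i|}\bigr\|_{L_4}^2\le C_Th .
$$
\end{Lemma}

\proof Write $P=P_V$. Let $\zeta$ have independent, centred coordinates bounded by $B$, and let $w$ be independent of $\zeta$. Expanding the fourth power conditionally on $w$,
$$
\|(P(\zeta w))_i\|_{L_4}^2\le\sqrt3B^2\Bigl\|\sum_lP_{il}^2w_l^2\Bigr\|_{L_2}\le2B^2\sum_lP_{il}^2\|w_l\|_{L_4}^2 .
$$
Since $\sum_iP_{il}^2\le h$, it follows that
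\begin{equation}\label{eq:contract}
\|P(\zeta w)\|_*\le B\sqrt{2h}\,\|w\|_* .
\end{equation}

Let $(\eps_i^k)_{i\le n,\,k\ge1}$ be independent random signs and $\tau_i=\min\{k:\eps_i^k=1\}$, so that $Pr(\tau_i>k)=2^{-k}$. Let $\xi''$ have the law of $\xi$ conditioned on $|\xi|>T$; if that event is null, put $\xi''=0$. As $\xi$ has an exponential moment, there is $A\ge T$ with $Pr(|\xi''|>Ak)\le2^{-k}$ for all integers $k\ge0$. By stochastic domination, one can construct copies $\xi_i''$, independently for each $i$, with $|\xi_i''|\le A\tau_i$.

Take independent copies $\xi_i'$ of $\xi$ that are independent of all these variables. Put $\xi_i=\xi_i'$ if $|\xi_i'|\le T$, and $\xi_i=\xi_i''$ otherwise. Then $\Xi$ has the required law, $|\xi_i|\le A\tau_i$, and $\kappa$ is independent of the signs. Define
$$
z^0=P((1-\kappa)z),\qquad z^k=-P(\eps^kz^{k-1}),\qquad g^k=(1+\eps^k)z^{k-1}\qquad(k\ge1).
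$$
The variables $1-\kappa_i$ are centred and bounded by $B=1+L/\lambda_T$, so \eqref{eq:contract} gives $\|z^{k-1}\|_*\le B(2h)^{k/2}$. If $g_i^k\ne0$ then $\tau_i\le k$, and thus $|\xi_i|\le Ak$. Hence
$$
\bigl\|(g_i^ke^{L|\xi_i|})_{i}\bigr\|_*\le2B\bigl(e^{LA}\sqrt{2h}\bigr)^k .
$$
When $e^{LA}\sqrt{2h}\le1/2$, the series $g=\sum_{k\ge1}g^k$ converges and satisfies the required bound. Finally, $Pg^k=z^{k-1}-z^k$, and so $Pg=z^0=z-P(\kappa z)$.
\endproof

\section{A lower estimate on the quadratic component}\label{sec:quad}

In this section $z\in V$ is a unit vector and $W=V\cap z^\perp$. We begin with a deterministic bound.

\begin{Lemma}\label{lem:quad}
Let $r=r_W(y)$, assume that $P_Vf=z$, and set $R^2=\sum_if_i^2e^{2L|r_i|}$. Then $\cQ_W(y,-z)\ge c/R^2$.
\end{Lemma}

\proof For $|t|\le1$, Assumption \ref{ass} gives $q(r_i,t)\ge(2Le^L)^{-1}e^{-L|r_i|}t^2$. By convexity in $t$,
$$
q(r_i,t)\ge(2Le^L)^{-1}e^{-L|r_i|}\theta(t)\qquad\mbox{for every }t\in\R.
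$$
Let $d=-z-w$ with $w\in W$, and put $S=\sum_ie^{-L|r_i|}\theta(d_i)$. Since $d\in V$, one has $\inr{f,d}=\inr{z,d}=-1$. Apply the Cauchy--Schwarz inequality on the coordinates with $|d_i|\le1$, and the bound $|f_i|\le Re^{-L|r_i|}$ on the others. This yields $1\le R\sqrt S+RS$. As $R\ge|f|\ge1$, we get $S\ge1/(4R^2)$, and the claim follows from \eqref{eq:Q}.
\endproof

\begin{Corollary}\label{cor:quad}
There are constants $h_1$ and $c_2$ such that if $h(V)\le h_1$, and $w=v_W(\Xi)$ satisfies $\max_i\E e^{4L|w_i|}\le4$, then $\E\cQ_W(\Xi,-z)\ge c_2$.
\end{Corollary}

\proof Fix one value of $T$ in Lemma \ref{lem:flow}, and let $h_1=h_T$ and $f=\kappa z+g$. Since $\kappa_ie^{L|\xi_i|}$ is bounded, $\sum_i\|f_ie^{L|\xi_i|}\|_{L_4}^2\le C$. Using $|r_i|\le|\xi_i|+|w_i|$,
$$
\E R^2\le\sum_i\bigl\|f_ie^{L|\xi_i|}\bigr\|_{L_4}^2\bigl(\E e^{4L|w_i|}\bigr)^{1/2}\le2C .
$$
Lemma \ref{lem:quad} and Jensen's inequality complete the proof.
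\endproof

\section{Error estimates and asymptotic normality}\label{sec:suff}

\subsection{Bounded influence functions}\label{sec:bounded}

The next theorem is a non-asymptotic bound in which the dimension does not appear.

\begin{Theorem}\label{thm:tail}
Under Assumption \ref{ass} there are constants $h_0$ and $c_0$ such that, if $h(V)\le h_0$ and $z\in V$ is a unit vector, then for every $s\ge0$,
\begin{equation}\label{eq:tail}
Pr\bigl(|\inr{z,v_V(\Xi)}|\ge s\bigr)\le3e^{-c_0s}.
\end{equation}
Moreover, the coordinates of $v=v_V(\Xi)$ satisfy $\E e^{4L|v_i|}\le4$.
\end{Theorem}

\proof Put $c_0=\min\{1,c_1c_2\}$ and $h_0=\min\{h_1,(c_0/8L)^2\}$.

The second assertion follows from the first. Indeed, integrating \eqref{eq:tail} gives $\E\exp(c_0|\inr{z,v}|/2)\le4$ for all unit vectors $z\in V$. On the other hand, $v_i=\inr{P_Ve_i,v}$ and $4L|P_Ve_i|\le c_0/2$.

We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Given a unit vector $z\in V$, the induction hypothesis applies to $W=V\cap z^\perp$, because $h(W)\le h_0$. Corollary \ref{cor:quad} and part (1) of Lemma \ref{lem:basic} show that $\E\cQ_W(\Xi,-sz)\ge c_2s$ for $s\ge1$. By part (4) of that lemma and Lemma \ref{lem:deviation},
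$$
Pr\bigl(\inr{z,v}\ge s\bigr)\le Pr\bigl(M_W(\Xi-sz)\le M_W(\Xi)\bigr)\le e^{-c_0s}.
$$
The same is true for $-z$. For $s<1$ the right-hand side of \eqref{eq:tail} exceeds $1$.
\endproof

The constants do not deteriorate along the induction because the hypothesis is used only through single fitted values. These are smaller than a normalized functional by a factor $\sqrt h$.

We can now prove the first part of Theorem \ref{thm:A}, in a stronger form.

\begin{Theorem}\label{thm:linear}
Under Assumption \ref{ass}, $\E\cE^2(\Xi)\to0$ as $h(V)\to0$, uniformly in $n$, $V$ and the unit vector $z\in V$.
\end{Theorem}

\proof Let $v=v_V(\Xi)$, let $D$ be the diagonal matrix with entries $D_i=\psi'(\xi_i-v_i)$, and let $H$ be the restriction of $P_VD$ to $V$. Differentiating the identity $P_V\psi(y-v_V(y))=0$ shows that the gradient of $\inr{z,v_V(\cdot)}$ at $\Xi$ is $\phi=DH^{-1}z$. Since $\cE$ is odd, Theorem \ref{thm:known} gives
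\begin{equation}\label{eq:poinc}
\E\cE^2(\Xi)\le C\,\E|\phi-Dz/\lambda|^2+C\max_i\E\bigl(D_i-\psi'(\xi_i)\bigr)^2 .
\end{equation}
By Theorem \ref{thm:tail}, $\E v_i^2\le Ch(V)$. As $\psi'$ is bounded and continuous, the last term tends to zero uniformly.

Fix $T$, and let $f=\kappa z+g$ be as in Lemma \ref{lem:flow}. Then $P_V(f-\phi)=0$, while $D^{-1}(\phi-Dz/\lambda)\in V$. Thus $f-\phi$ and $\phi-Dz/\lambda$ are orthogonal for the inner product with weights $1/D_i$. It follows that
\begin{align*}
L^{-1}|\phi-Dz/\lambda|^2&\le\sum_i\frac{(f_i-D_iz_i/\lambda)^2}{D_i}\\
&\le2\sum_iz_i^2\Bigl(\frac{\kappa_i^2}{D_i}-\frac{2\kappa_i}\lambda+\frac{D_i}{\lambda^2}\Bigr)+2\sum_i\frac{g_i^2}{D_i}.
\end{align*}
We have $1/D_i\le Le^{L|\xi_i|}e^{L|v_i|}$. By Lemma \ref{lem:flow}, Theorem \ref{thm:tail} and the Cauchy--Schwarz inequality, $\E\sum_ig_i^2/D_i\le2LC_Th(V)$.

For fixed $T$, the same bound on $1/D_i$ shows that the variables $\kappa_i^2/D_i$ are bounded in $L_2$. Since $v_i\to0$ in probability and $\psi'$ is positive and continuous, $\E\kappa_i^2/D_i\to1/\lambda_T$ and $\E D_i\to\lambda$, uniformly. Also $\E\kappa_i=1$. Hence
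$$
\limsup_{h(V)\to0}\E|\phi-Dz/\lambda|^2\le2L\bigl(\lambda_T^{-1}-\lambda^{-1}\bigr).
$$
Let $T\to\infty$ and use \eqref{eq:poinc}.
\endproof

\subsection{Strongly convex losses}

We now drop Assumption \ref{ass}. Instead, suppose that $1/L\le\psi'\le L$ and that $\psi'$ is $L$-Lipschitz. The noise may have atoms, so derivatives have to be replaced by finite differences.

We will use the following form of Schur's test. If three matrices satisfy $|B_{lj}|\le|A_{lj}||A'_{lj}|$, then by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\|B\|\le\max_l\Bigl(\sum_jA_{lj}^2\Bigr)^{1/2}\cdot\max_j\Bigl(\sum_l(A'_{lj})^2\Bigr)^{1/2}.
\end{equation}
The first factor is at most $\|A\|$.

\begin{Lemma}\label{lem:gain}
There is $C_0=C_0(L)$ with the following property. Let $y\in\R^n$, $T\ge2$ and $t_1,\dots,t_n\in[-T,T]$. Put $v=v_V(y)$ and $D={\rm diag}(\psi'(y-v))$. Then for every unit vector $z\in V$,
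\begin{align}
\sum_j\inr{z,v_V(y+t_je_j)-v}^2&\le e^{C_0\log^2T},\label{eq:gain1}\\
\sum_j\bigl(\cE(y+t_je_j)-\cE(y)\bigr)^2&\le e^{C_0\log^2T}\Bigl(h(V)+|P_V(D-\lambda)z|^2+\sum_jz_j^2v_j^2\Bigr).\label{eq:gain2}
\end{align}
\end{Lemma}

\proof Constants in this proof depend only on $L$. Write $P=P_V$, $h=h(V)$ and $r=y-v$, and set
$$
G(x)=\psi(r+x)-\psi(r)=Dx+\cN(x).
$$
Coordinatewise, $\cN(0)=0$ and $|\cN(x)-\cN(x')|\le L(|x|+|x'|)|x-x'|$. We apply $G$ and $\cN$ to matrices column by column.

Let $\Delta$ be the matrix with columns $v_V(y+t_je_j)-v$. Put $A_0={\rm diag}(t_j)$ and $A=A_0-\Delta$, so that $PG(A)=0$. The map $x\mapsto x-L^{-1}PG(x)$ is a contraction of $t_je_j+V$ with constant $\omega=1-L^{-2}$. Its fixed point is $Ae_j$, and it moves $t_je_j$ by at most $T\sqrt h$. Therefore, the iterates $A_{k+1}=A_k-L^{-1}PG(A_k)$ satisfy
$$
|(A-A_k)e_j|\le\omega^kL^2T\sqrt h\qquad{\rm and}\qquad|A_ke_j|\le3L^2T .
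$$
By \eqref{eq:schur}, $\|\cN(A_k)\|\le CT\|A_k\|$, and thus $\|A_k\|\le(CT)^{k+1}$ by induction. A second application of \eqref{eq:schur} gives
\begin{equation}\label{eq:Nk}
\|\cN(A)-\cN(A_k)\|\le L^3\omega^kT\sqrt h\,\bigl(\|A\|+\|A_k\|\bigr).
\end{equation}

Let $H$ be the restriction of $PD$ to $V$, so that $\|H^{-1}\|\le L$. The equation $PG(A)=0$ reads
\begin{equation}\label{eq:Delta}
\Delta=H^{-1}P\bigl(DA_0+\cN(A)\bigr)=H^{-1}P\bigl(G(A_0)+\cN(A)-\cN(A_0)\bigr).
\end{equation}
The first equality and \eqref{eq:Nk} imply that
$$
\|A\|\le CT+CT\|A_k\|+L^4\omega^kT\|A\| .
$$
Choose $k\le C\log T$ for which $L^4\omega^kT\le1/2$. Then $\|A\|\le e^{C\log^2T}$, which proves \eqref{eq:gain1}.

Next, let $w=H^{-1}z$ and $\gamma_j=\psi(r_j+t_j)-\psi(r_j)$. By the second equality in \eqref{eq:Delta},
\begin{align*}
\cE(y+t_je_j)-\cE(y)={}&\inr{w,(\cN(A)-\cN(A_0))e_j}+(w_j-z_j/\lambda)\gamma_j\\
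&+\frac{z_j}\lambda\bigl(\gamma_j-\psi(y_j+t_j)+\psi(y_j)\bigr).
\end{align*}
By \eqref{eq:Nk} with $k=0$, the squares of the first terms sum to at most $he^{C\log^2T}$. For the second terms, $|\gamma_j|\le LT$ and $|w-z/\lambda|\le L^2|P(D-\lambda)z|$. The last bracket is at most $LT|v_j|$ in absolute value. Together these bounds prove \eqref{eq:gain2}.
\endproof

\begin{Theorem}\label{thm:strong}
Assume that $\E\exp(C_0\log^2(2+2|\xi|))<\infty$. Then $\E\cE^2(\Xi)\le Ch(V)$ for every $V$ and every unit vector $z\in V$.
\end{Theorem}

\proof Let $F$ be an odd Lipschitz function, and let $\Xi^{j}$ be obtained from $\Xi$ by replacing $\xi_j$ with an independent copy $\xi_j'$. By the Efron--Stein inequality \cite{BLM} and exchangeability,
\begin{align*}
\E F^2(\Xi)&\le\sum_j\E\bigl(F(\Xi^j)-F(\Xi)\bigr)^2\IND_{\{|\xi_j'|\ge|\xi_j|\}}\\
&\le\E\sum_j\max_{|t|\le T}\bigl(F(\Xi+te_j)-F(\Xi)\bigr)^2 ,
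\end{align*}
where $T=2+2|\xi'|$ and $\xi'$ is a single copy of $\xi$, independent of $\Xi$. Lemma \ref{lem:gain} applies to the last sum, because the numbers $t_j$ in it are arbitrary.

The map $v_V$ is Lipschitz by strong convexity. Taking $F=\inr{z,v_V(\cdot)}$ gives $\E\inr{z,v}^2\le C$ for all unit vectors $z\in V$, and therefore $\E v_j^2\le Ch(V)$. Moreover,
$$
\E|P_V(D-\lambda)z|^2\le2\E\bigl|P_V((\psi'(\Xi)-\lambda)z)\bigr|^2+2L^2\sum_jz_j^2\E v_j^2\le Ch(V),
$$
because the variables $\psi'(\xi_j)-\lambda$ are independent, bounded and centred. Now take $F=\cE$ and use \eqref{eq:gain2}.
\endproof

The second part of Theorem \ref{thm:B} follows, with $C(\rho)=2C_0$.

\section{Necessary conditions}\label{sec:nec}

In this section $\rho$ and $\xi$ are only assumed to satisfy Definition \ref{def:loss}. Let $K(h)$ be the supremum of $\E Z_a^2$ over all designs of leverage at most $h$ and all $a\ne0$.

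\begin{Lemma}\label{lem:K}
If $K(h)=\infty$ for every $h>0$, there is a sequence of designs with leverage tending to zero, and of vectors $a$, along which $|Z_a|\to\infty$ in probability.
\end{Lemma}

\proof Fix $h,s,S>0$. There are a design of leverage at most $h$, a normalized error $Z$ and a number $B$ with $\E Z^2\IND_{\{|Z|\le B\}}>S^2$. Take $N$ copies of the design, on disjoint sets of parameters. The leverage is unchanged, and one of the normalized errors is $N^{-1/2}\sum_jZ_j$, where the $Z_j$ are independent copies of the symmetric variable $Z$.

Condition on all the $|Z_j|$ and on the signs of those that exceed $B$. The law of large numbers, and the Berry--Esseen theorem for the remaining signs, give
$$
\limsup_{N\to\infty}Pr\Bigl(\Bigl|N^{-1/2}\sum_jZ_j\Bigr|\le s\Bigr)\le s/S .
$$
As $h$, $s$ and $S$ are arbitrary, the claim follows.
\endproof

It therefore suffices to derive both necessary conditions from the hypothesis that
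\begin{equation}\label{eq:hyp}
K=K(h)<\infty\quad\mbox{for some }h>0 .
\end{equation}
Fix such an $h$ and put $m=\lceil1/h\rceil$. From here on, constants may also depend on $h$ and $K$.

\subsection{Gaussian rows}

Many observations with very small regressors behave like a single least squares observation with gaussian noise. It is convenient to allow these limits as building blocks.

\begin{Definition}
An extended design consists of ordinary rows $x_i$ and gaussian rows $u_l$ for which $\Sigma=\sum_ix_ix_i^T+\sum_lu_lu_l^T$ is invertible. Its estimator $\hat b$ is the minimizer of
$$
\Phi(b)=\sum_i\rho\bigl(\xi_i-\inr{x_i,b}\bigr)+\sum_l\Bigl(\frac\lambda2\inr{u_l,b}^2-\sigma G_l\inr{u_l,b}\Bigr),
$$
where the $G_l$ are independent standard gaussians, independent of the $\xi_i$. The design is admissible if $x_i^T\Sigma^{-1}x_i\le h$ for every ordinary row.
\end{Definition}

The function $\Phi$ has a positive definite Hessian and grows at least linearly, at a deterministic rate. The vector $\hat b$ is symmetric. Admissibility is preserved by taking unions of designs on disjoint sets of parameters, and by adding gaussian rows. It is also preserved by adding ordinary rows $x$ that satisfy $x^T\Sigma^{-1}x\le h$ before the addition.

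\begin{Lemma}\label{lem:ext}
For an admissible design and $a^T\Sigma^{-1}a\le1$, one has $\E\inr{a,\hat b}^2\le K$.
\end{Lemma}

\proof Replace each $u_l$ by $k\ge m$ ordinary rows equal to $u_l/\sqrt k$. This preserves $\Sigma$ and produces an ordinary design of leverage at most $h$. For fixed $t$, as $k\to\infty$,
$$
\sum_{i=1}^k\bigl(\rho(\xi_i-t/\sqrt k)-\rho(\xi_i)\bigr)=-\frac t{\sqrt k}\sum_{i=1}^k\psi(\xi_i)+\frac\lambda2t^2+o_P(1).
$$
So, up to additive constants, the objectives converge to $\Phi$ in the sense of finite-dimensional distributions. For convex functions whose limit has a unique minimizer, this implies that the minimizers converge in distribution \cite{Kato}. Fatou's lemma completes the proof.
\endproof

\subsection{The curvature of the loss}

A weak observation that is coupled to many copies of a design can move all their soft directions at once. For that reason, \eqref{eq:hyp} controls the mean of the inverse Hessian.

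\begin{Lemma}\label{lem:hess}
Consider an admissible design, and let $H=\nabla^2\Phi(\hat b)$. If $a^T\Sigma^{-1}a\le1$, then $\E\,a^TH^{-1}a\le C$.
\end{Lemma}

\proof For $t$ in a deterministic neighbourhood of $0$, let $\alpha(t)$ be the value of $\inr{a,\cdot}$ at the minimizer of $\Phi-t\inr{a,\cdot}$. This function is nondecreasing, and $\alpha'(0)=a^TH^{-1}a$. Let $0<\chi<\E\alpha'(0)$ and $\eta=\chi^{-1/2}$.

Take $N$ disjoint copies of the design, with parameters $b^1,\dots,b^N$, and consider the functional $\ell=N^{-1/2}\sum_j\inr{a,b^j}$. Let $M(s)$ be the minimum of the total objective on $\{\ell=s\}$. The convex function $M(s)-\eta s$ is minimized at
$$
s_N=\frac1{\sqrt N}\sum_j\alpha_j(\eta/\sqrt N)=\frac1{\sqrt N}\sum_j\alpha_j(0)+\frac\eta N\sum_j\frac{\alpha_j(\eta/\sqrt N)-\alpha_j(0)}{\eta/\sqrt N}.
$$
The first sum on the right is symmetric. The difference quotients are independent and nonnegative, and converge to $\alpha_j'(0)$. Truncate them at a level $B$ with $\E\min\{\alpha'(0),B\}>\chi$. By Chebyshev's inequality, their average exceeds $\chi$ with probability tending to one. Thus $Pr(s_N\ge\sqrt\chi)\ge1/3$ for large $N$.

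Now add the gaussian row $\eta\ell$. The new estimate of $\ell$ minimizes
$$
\bigl[M(s)-\eta s\bigr]+\Bigl[\frac\lambda2\eta^2s^2-(\sigma G-1)\eta s\Bigr].
$$
If $\sigma G\ge1+\lambda$, the minimizer of the second bracket is at least $\sqrt\chi$. The minimizer of the sum lies between the minimizers of the two brackets. By independence and Lemma \ref{lem:ext}, $\frac\chi3Pr(\sigma G\ge1+\lambda)\le K$.
\endproof

\noindent{\bf Proof of the second part of Theorem \ref{thm:A}.}\ \ We may assume that $|\psi|\le L$. Fix $B\ge1$ with $Pr(|\xi|\le B)\ge1/2$, and let $T\ge2B$. In $\R^2$, take $m$ ordinary rows $e_1$, $m$ ordinary rows $e_2$, and the gaussian row $(e_1+e_2)/\sqrt T$. This design is admissible, as $\Sigma\succeq mI$. If $I_1$ and $I_2$ index the two groups, then
\begin{equation}\label{eq:two}
\sum_{i\in I_k}\psi(\hat b_k-\xi_i)=\frac{\sigma G}{\sqrt T}-\frac{\lambda(\hat b_1+\hat b_2)}T,\qquad k=1,2 .
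\end{equation}
Consider the event on which $|\xi_i|\le B$ for all $i$ and $\sigma G\ge(mL+4\lambda)\sqrt T$. Its probability is at least $e^{-CT}$.

On this event, \eqref{eq:two} gives $\hat b_1+\hat b_2\ge4T$. The two left-hand sides are equal and $\psi$ is strictly increasing, so $|\hat b_1-\hat b_2|\le2B$. Hence every residual is at least $2T-2B\ge T$ in absolute value.

The vector $d=e_1-e_2$ is orthogonal to the gaussian row, and therefore $d^THd\le2m\sup_{s\ge T}\psi'(s)$ on the event. By the Cauchy--Schwarz inequality, $e_1^TH^{-1}e_1\ge1/(d^THd)$. Lemma \ref{lem:hess} now gives $\sup_{s\ge T}\psi'(s)\ge ce^{-CT}$.
\endproof

\subsection{The tails of the noise}

Call an admissible design {\it anchored} if it has a distinguished gaussian row $a\ne0$, and call $\alpha=\inr{a,\hat b}$ its {\it output}. Then $a^T\Sigma^{-1}a\le1$, so $\E\alpha^2\le K$. Moreover, the profile
$$
t\mapsto\min\{\Phi(b):\inr{a,b}=t\}
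$$
is $\lambda$-strongly convex. Let $\pi(s)$ be the supremum of $Pr(|\alpha|\ge s)$ over all anchored designs.

The idea is to join many anchored designs so that a large output in any one of them produces an output of comparable size in the combined design. A normalized linear combination of $N$ outputs would lose a factor $\sqrt N$. The nonlinearity of $\Lambda$ makes it possible to lose only a constant.

Assume, then, that $\Lambda$ is not linear. There is $\tau>0$ with $\Lambda(2\tau)\ne2\Lambda(\tau)$, since otherwise $\Lambda(t)=2^k\Lambda(2^{-k}t)\to\lambda t$. As $\Lambda$ is odd and continuous, there are $\gamma>0$ and $0<\delta<1$ for which
\begin{equation}\label{eq:nonlin}
|\Lambda(2u)-2\Lambda(u)|\ge3\gamma\qquad\mbox{whenever }\tau\le|u|\le(1+\delta)\tau .
\end{equation}

\begin{Lemma}\label{lem:amplify}
There are $0<c<1$ and $s_0$ such that, for $s\ge s_0$, the output of every anchored design satisfies
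$$
Pr\bigl(s\le|\alpha|\le(1+\delta)s\bigr)\le\frac8s\,\pi(cs).
$$
\end{Lemma}

\proof Let $0<\eta<1$ be a small constant, to be chosen later. The constants $C$ below do not depend on $\eta$, $s$ or the design, and $s$ is assumed to be large in terms of $\eta$.

Take $N=\lfloor s\rfloor$ disjoint copies of the design, and denote their distinguished functionals by $t_1,\dots,t_N$. Add a new scalar parameter $t_0$, with one gaussian row equal to $1$; on its own, this is also an anchored design. Let $M_0,\dots,M_N$ be the profiles of these $N+1$ designs, and let $\bar\alpha=(\alpha_0,\dots,\alpha_N)$ be their independent outputs. In particular, $M_0'(t)=\lambda(t-\alpha_0)$.

Choose $k=3^d$ with $\nu=k/s^2\in(\eta/3,\eta]$. The space $\mathbb F_3^d$ has $(k-1)/2\ge N$ linear hyperplanes; select distinct ones $E_1,\dots,E_N$. For $i\in\mathbb F_3^d$, put
$$
\zeta_{i0}=1,\qquad\zeta_{ij}=3\cdot\IND_{\{i\in E_j\}}-1\quad(1\le j\le N).
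$$
The columns of $(\zeta_{ij})$ are orthogonal and their squared norms are at most $2k$. Hence the matrix $\Gamma=(\tau\zeta_{ij}/s)$ satisfies $\|\Gamma\|\le\tau\sqrt{2\nu}$.

Add the $k$ ordinary rows that represent the functionals $(\Gamma t)_i$. Before the addition $\Sigma$ is block diagonal, so each new row $x$ has $x^T\Sigma^{-1}x\le4\tau^2(N+1)/s^2\le h$. The combined design is therefore admissible, and it is anchored at $t_0$. Its estimate $\hat t$ of $(t_0,\dots,t_N)$ minimizes
$$
\sum_{j=0}^NM_j(t_j)+U(t),\qquad U(t)=\sum_i\rho\bigl(\xi_i-(\Gamma t)_i\bigr),
$$
where the $k$ new errors $\Xi=(\xi_i)$ are independent of $\bar\alpha$.

For $1\le J\le N$, let ${\cal A}_J$ be the event on which
$$
s\le|\alpha_J|\le(1+\delta)s\qquad{\rm and}\qquad\sum_{0\le j\le N,\ j\ne J}\alpha_j^2\le2KN .
$$
These events are disjoint, because $2KN<s^2$. By independence and Markov's inequality, each has probability at least $\frac12Pr(s\le|\alpha|\le(1+\delta)s)$. It suffices to show that, conditionally on any value of $\bar\alpha$ in ${\cal A}_J$, one has $|\hat t_0|\ge cs$ with probability at least $1/2$.

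Fix such a value, put $u=\tau\alpha_J/s$, and consider
$$
S=\frac\tau s\sum_i\psi(\xi_i-\zeta_{iJ}u).
$$
One third of the numbers $\zeta_{iJ}$ equal $2$ and the rest equal $-1$. By \eqref{eq:nonlin},
$$
|\E S|=\frac{\tau k}{3s}|\Lambda(2u)-2\Lambda(u)|\ge\tau\gamma\nu s,
$$
while ${\rm Var}\,S\le C$. Thus, with conditional probability at least $1/2$,
$$
|S|\ge\tau\gamma\nu s-C\qquad{\rm and}\qquad|\psi(\Xi)|^2\le4\sigma^2k .
$$
Assume that both inequalities hold. The sum of the profiles is $\lambda$-strongly convex with minimizer $\bar\alpha$, and $U$ is convex. Since $|\bar\alpha|\le3s$,
$$
|\hat t-\bar\alpha|\le\frac2\lambda|\nabla U(\bar\alpha)|\le\frac2\lambda\|\Gamma\|\bigl(|\psi(\Xi)|+L\|\Gamma\||\bar\alpha|\bigr)\le C\nu s .
$$
Consequently, $|\hat t-\alpha_Je_J|\le C(\nu s+\sqrt s)$. The first-order condition in $t_0$ is
$$
\lambda(\hat t_0-\alpha_0)=\frac\tau s\sum_i\psi\bigl(\xi_i-(\Gamma\hat t)_i\bigr).
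$$
Its right-hand side differs from $S$ by at most
$$
\frac{\tau L\sqrt k}s\|\Gamma\|\,|\hat t-\alpha_Je_J|\le C\nu(\nu s+\sqrt s).
$$
As $|\alpha_0|\le C\sqrt s$, we conclude that
$$
\lambda|\hat t_0|\ge\tau\gamma\nu s-C\nu^2s-C\sqrt s .
$$
Choosing first $\eta$ small and then $s_0$ large gives $|\hat t_0|\ge cs$.
\endproof

\noindent{\bf Proof of the first part of Theorem \ref{thm:B}.}\ \ Apply Lemma \ref{lem:amplify} at the points $(1+\delta)^ls$, $l\ge0$, and sum. Since $\pi$ is nonincreasing,
$$
\pi(s)\le\frac{16}{\delta s}\,\pi(cs)\qquad\mbox{for }s\ge s_0 .
$$
For large $s$, iterate this inequality for as long as the argument exceeds $\sqrt s$. There are at least $c'\log s$ steps, and each contributes a factor of at most $s^{-1/4}$. Hence
\begin{equation}\label{eq:lognormal}
\pi(s)\le\exp(-c''\log^2s).
\end{equation}

For a lower bound on $\pi$, take a single parameter, a gaussian row equal to $1$, and $m$ ordinary rows equal to $x=\lambda s/\psi(1)$. This design is anchored. If $G\ge0$ and all $m$ errors are at least $xs+1$, then
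$$
\Phi'(s)=\lambda s-\sigma G-x\sum_{i=1}^m\psi(\xi_i-xs)\le0,
$$
and the output is at least $s$. Therefore
$$
\pi(s)\ge\tfrac12\,Pr\bigl(\xi\ge1+\lambda s^2/\psi(1)\bigr)^m .
$$
Comparing this with \eqref{eq:lognormal}, and using the symmetry of $\xi$, completes the proof.
\endproof

\section{Examples of loss functions}\label{sec:examples}

\subsection{The pseudo-Huber loss}

For $\rho(t)=\sqrt{1+t^2}-1$ one has $\psi'(t)=(1+t^2)^{-3/2}$. By Theorem \ref{thm:A}, this loss is dimension-free for every symmetric log-concave noise. It is also dimension-free for the contaminated normal law $(1-\eps)N(0,1)+\eps N(0,A^2)$. By Theorem \ref{thm:B}, it is not dimension-free for any Student law. The same conclusions hold for $\rho(t)=|t|-\log(1+|t|)$.

\subsection{The logistic loss}

For $\rho(t)=\log\cosh t$ one has $\psi=\tanh$ and $\psi'(t)\ge e^{-2|t|}$, so Theorem \ref{thm:A} applies. In particular, in a linear model with logistic errors, every linear functional of the maximum likelihood estimator has its classical normal limit as soon as $h\to0$.

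For this loss the noise must have an exponential tail. To see this, assume \eqref{eq:hyp} and take one parameter with $2m$ ordinary rows equal to $1$. Suppose that the first $m$ errors are at least $T$ and that the others are at most $-T$. The first-order condition gives
$$
\sum_{i\le m}\bigl(1-\tanh(\xi_i-\hat b)\bigr)=\sum_{i>m}\bigl(1-\tanh(\hat b-\xi_i)\bigr).
$$
Depending on the sign of $\hat b$, one of the two sides is at most $2me^{-2T}$. Since $\psi'\le2(1-\tanh)$, it follows that $H\le8me^{-2T}$. Lemma \ref{lem:hess} then yields $Pr(\xi\ge T)^{2m}\le Ce^{-2T}$.

\subsection{Faster saturation, and no saturation}

The influence function $\psi(t)=\int_0^te^{-u^2}du$ has much the same shape as $\tanh$. Nevertheless, by Theorem \ref{thm:A}, it is not dimension-free for any noise, gaussian or bounded noise included.

At the other extreme, $\psi(t)=t+\tanh t$ comes from a smooth, strongly convex loss, and $\Lambda$ is not linear. Both parts of Theorem \ref{thm:B} apply to it. If $Pr(|\xi|\ge t)=\exp(-\log^\alpha t)$ for large $t$, the pair is dimension-free when $\alpha>2$. When $1<\alpha<2$ it is not, although the noise has moments of every order.

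\end{document}
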